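Claude

*Autonomous unpublished manuscript*

UDC 519.21

# ON THE EXACT RANGE OF LOWER BOUNDS FOR DEVIATIONS IN ESTIMATION PROBLEM WITH HYPERMIXING OBSERVATIONS

A stochastic optimization problem is replaced by its empirical version, built from $n$ terms of a stationary hypermixing sequence. For smooth finite-dimensional problems with bounded data and a unique nondegenerate interior minimum, deviations of size $\varepsilon_n$ of the minimizer and of the minimal value are shown to have Gaussian logarithmic asymptotics whenever $n^{-1/2}\ll\varepsilon_n=O(1/\sqrt{\ln n})$. This range cannot be enlarged. For any scale beyond it there is a two-valued hypermixing sequence with positive asymptotic variance for which these deviations have probability zero for infinitely many $n$. The exact range is also found for each prescribed function $\beta$ in the hypermixing condition.

*Key words and phrases.* Large and moderate deviations, lower bounds, empirical estimates, hypermixing.

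Consider the problem of minimizing

$$Ef(x)=Ef(x,\xi_0),\quad x\in X.\tag{1}$$

Here $\{\xi_i,\ i\in Z\}$ is a strictly stationary sequence in a measurable space $Y$, the set $X$ is compact, and $f(x,y)$ is continuous in $x$ and measurable in $y$. We suppose that (1) has a unique solution $x^*$ and that all the functions $f(\cdot,y)-Ef(\cdot)$ lie in a convex compact set $K\subset C(X)$. The estimate of $x^*$ is a measurable minimum point $x_n$ of

$$F_n(x)=\frac1n\sum_{i=1}^nf(x,\xi_i),\quad x\in X.\tag{2}$$

Under the hypothesis (H-1) recalled below, Knopov and Kasitskaya [1] proved that $\Lambda(Q)=\lim n^{-1}\ln E\exp\{n\langle F_n-Ef,Q\rangle\}$ exists for $Q\in C(X)^*$. Writing $I$ for its Legendre transform, they obtained

$$\limsup_{n\to\infty}\frac1n\ln P\{|\min F_n-\min Ef|\ge\varepsilon\}\le-\inf\{I(z):z\in K,\ \|z\|\ge\varepsilon\},\tag{3}$$

and similar upper bounds for $x_n$.

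Our purpose is to find how far these bounds can be supplemented by lower ones. For independent observations and smooth problems with positive variance, the exponents have order $\varepsilon^2$ for small $\varepsilon$. We show that under full hypermixing the probability in (3) may instead vanish for every $\varepsilon>0$ and all large $n$, although the asymptotic variance is positive. The Gaussian lower bound survives exactly up to deviations of order $1/\sqrt{\ln n}$. The main result is Theorem 6.

Hypermixing implies a large deviation principle [2], [3], but that principle does not say where the rate function is finite. For bounded sequences, Gaussian asymptotics at all moderate scales is known under $L^\infty$ conditions on conditional expectations [4]. Under geometric strong mixing it is proved in [5] when $\varepsilon_n\ln n\ln\ln n\to0$. Neither type of assumption is made here. The examples in [6] and [7], where the large or the moderate deviation principle fails, address other classes of sequences.

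**Definition 1.** [2], [3]. Random variables $\eta_1,\dots,\eta_p$ are *$l$-separated* if they are measurable functions of $\{\xi_i\}$ on successive intervals of $Z$ at distance at least $l$ from each other. The sequence $\{\xi_i\}$ is *hypermixing* if there are non-increasing functions $\alpha,\beta\ge1$ and $0\le\gamma\le1$ of $l>l_0$ such that

$$\alpha(l)\to1,\qquad\beta(l)-1=O(1/l),\qquad\gamma(l)\to0,$$

and all $l$-separated variables, $l>l_0$, satisfy

$$E|\eta_1\cdots\eta_p|\le\prod_{j=1}^p\|\eta_j\|_{\alpha(l)},\tag{H-1}$$

$$|\operatorname{cov}(\eta_1,\eta_2)|\le\gamma(l)\|\eta_1\|_{\beta(l)}\|\eta_2\|_{\beta(l)}.\tag{H-2}$$

Put

$$\omega(l)=\frac{\beta(l)-1}{\ln(e/\gamma(l))},\qquad B(n)=1+\sum_{l_0<l\le n}(\beta(l)-1),\qquad D(n)=1+\sum_{l_0<l\le n}\omega(l),$$

with $\omega(l)=0$ if $\gamma(l)=0$. The function $\omega$ is non-increasing, and $D(n)\le B(n)=O(\ln n)$. When we prescribe $\beta$ or $\gamma$, we require (H-2) with these functions for all sufficiently large $l$. A change of $l_0$ alters $B$ and $D$ only by bounded factors.

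**Definition 2.** A *scale* is a sequence $\varepsilon_n>0$ with $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$.

Either $B$ is bounded or $D(n)=o(B(n))$. Hence for every scale

$$\varepsilon_n^2\ln n=O(1)\ \Rightarrow\ \varepsilon_n^2B(n)=O(1)\ \Rightarrow\ \varepsilon_n^2D(n)\to0.\tag{4}$$

Two known results will be used. The first is a special case of the Gärtner–Ellis theorem.

**Theorem 1.** [8, Theorem 2.3.6]. *Let $Z_n$ be random vectors in $R^d$ and let $a_n\to\infty$. Suppose that $a_n^{-1}\ln E\exp\{a_n\langle\lambda,Z_n\rangle\}\to\frac12\langle\lambda,\Sigma\lambda\rangle$ for all $\lambda$, where $\Sigma$ is a symmetric nonnegative matrix with largest eigenvalue $\sigma^2$. Then for all $r>0$*

$$a_n^{-1}\ln P\{\|Z_n\|\ge r\}\to-r^2/(2\sigma^2).$$

Here and below the norm in $R^d$ is Euclidean, and such a limit is $-\infty$ when $\sigma=0$.

**Theorem 2.** [9, Theorem 1]. *If $1<a\le2$ and $\eta\in L^a$, then*

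$$(E\eta)^2+(a-1)\|\eta-E\eta\|_a^2\le\|\eta\|_a^2.$$

We begin with sums. Let $h:Y\to R$ be bounded and measurable, with $Eh(\xi_0)=0$. For finite $J\subset Z$ write $S_J=\sum_{i\in J}h(\xi_i)$ and $L_J(t)=\ln Ee^{tS_J}$. For $J=[1,n]$ write $S_n$ and $L_n$.

**Theorem 3.** *For a hypermixing sequence the limit $\sigma^2(h)=\lim ES_n^2/n$ exists and is finite. For every scale with $\varepsilon_n^2D(n)\to0$,*

$$\lim_{n\to\infty}\frac{L_n(\varepsilon_n)}{n\varepsilon_n^2}=\frac{\sigma^2(h)}2.$$

*Proof.* Split $J$ into residue classes modulo $l=l_0+1$. Hölder's inequality and (H-1) give $L_J(t)\le|J|\,a^{-1}L_1(at)$ with $a=l\alpha(l)$. By Hoeffding's lemma and Jensen's inequality, there is $c\ge1$ such that

$$0\le L_J(t)\le c|J|t^2\quad\text{for all }J,\ t.\tag{5}$$

In particular $ES_J^2\le2c|J|$ and $E\exp\{2|S_m|/\sqrt m\}\le2e^{4c}$. Taylor's formula then yields

$$|L_m(t)-\tfrac12t^2ES_m^2|\le C(mt^2)^{3/2}\quad\text{if }mt^2\le1.\tag{6}$$

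Let $J\subset[1,n]$ consist of $p=\lfloor n/(m+l)\rfloor$ blocks of length $m$ with gaps $l>l_0$. By (H-1), $L_J(t)\le pL_m(\alpha(l)t)/\alpha(l)$. Letting $t\to0$ gives $ES_J^2\le p\,\alpha(l)ES_m^2$. Consequently

$$\limsup_{n\to\infty}\frac{\|S_n\|_2}{\sqrt n}\le\sqrt{\alpha(l)}\,\frac{\|S_m\|_2}{\sqrt m}+\sqrt{\frac{2cl}m}.$$

Taking the lower limit in $m$ and then letting $l\to\infty$, we see that $\sigma^2=\sigma^2(h)$ exists.

Next we use a Cantor-type subset of $[1,n]$, as in [5], with gaps adapted to $\omega$. Let $t=t_n$ be a scale with $t^2D(n)\to0$. Fix $\eta\in(0,1/2)$, and fix $l_1>l_0$ with $\beta(l_1)\le2$ and $\sqrt{e\gamma(l_1)}\le\eta^2$. For large $n$ choose $k$ so that $\eta/2<t^2n2^{-k}\le\eta$. Put

$$n_j=n2^{j-k},\qquad g_j=l_1+\#\{l>l_0:\ 16ct^2n_j\,\omega(l)>1\},\qquad0\le j<k.$$

By monotonicity $16ct^2n_j\omega(g_j)\le1$. Since $\omega(n)\le D(n)/(n-l_0)$, only numbers $l\le n$ are counted in $g_j$ when $n$ is large. Changing the order of summation and summing geometric series, we get

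$$\sum_{j<k}\frac{g_j}{n_j}\le\frac{2l_1}{n_0}+\sum_{l_0<l\le n}32ct^2\omega(l)\le\frac{4l_1t^2}\eta+32ct^2D(n)\to0.$$

Thus $G=\sum_{j<k}2^{k-j-1}g_j=o(n)$. Let $m=\lfloor(n-G)2^{-k}\rfloor$, so that $m\sim n_0\to\infty$. Start with $J_0=[1,m]$, and let $J_{j+1}$ consist of $J_j$ and a translate of $J_j$ placed after $g_j$ omitted sites. Then $|J_j|\le n_j$, and $J=J_k$ is a subset of $[1,n]$ with $n-o(n)$ points.

Let $\beta=\beta(g_j)$ and $\gamma=\gamma(g_j)$. Convexity and (5) give

$$L_{J_j}(\beta t)\le L_{J_j}(t)+(\beta-1)L_{J_j}(2t)\le L_{J_j}(t)+4c(\beta-1)t^2n_j.$$

Apply (H-2) to the exponentials of $t$ times the sums over the two halves of $J_{j+1}$:

$$\left|\exp\{L_{J_{j+1}}(t)-2L_{J_j}(t)\}-1\right|\le\gamma\exp\{8c(\beta-1)t^2n_j\}\le\sqrt{e\gamma}\le\eta^2.$$

Hence $|L_{J_{j+1}}(t)-2L_{J_j}(t)|\le2\eta^2$, and so $|L_J(t)-2^kL_m(t)|\le2^{k+1}\eta^2\le4\eta nt^2$. Together with (6), this gives

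$$\limsup_{n\to\infty}\left|\frac{L_J(t)}{nt^2}-\frac{\sigma^2}2\right|\le C\sqrt\eta,\tag{7}$$

where $C$ does not depend on $\eta$.

Finally let $p>1$, $p'=p/(p-1)$ and $J'=[1,n]\setminus J$. By Hölder's inequality,

$$L_n(\varepsilon_n)\le\frac{L_J(p\varepsilon_n)}p+\frac{L_{J'}(p'\varepsilon_n)}{p'},\qquad L_J(\varepsilon_n/p)\le\frac{L_n(\varepsilon_n)}p+\frac{L_{J'}(-p'\varepsilon_n/p)}{p'}.$$

In the first inequality use the set $J$ built for $t=p\varepsilon_n$, and in the second the set built for $t=\varepsilon_n/p$. The terms with $J'$ are $o(n\varepsilon_n^2)$ by (5). It remains to apply (7) and let $\eta\to0$, $p\to1$. ∎

The next theorem shows that the restriction on the scale is unavoidable.

**Theorem 4.** *Let $\beta,\gamma$ be functions as in Definition 1, and suppose that*

$$\gamma(l)\ge\exp\{-\ln^2l\}\quad\text{for all large }l.\tag{8}$$

*Then there is a stationary ergodic hypermixing sequence with these $\beta,\gamma$ such that $P\{\xi_0=\pm1\}=1/2$,*

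$$\lim_{n\to\infty}\frac1nE(\xi_1+\dots+\xi_n)^2\ge\frac12,$$

*and, for a nonrandom constant $C$, with probability one*

$$|\xi_1+\dots+\xi_n|\le\frac{Cn}{\sqrt{D(n)}}\quad\text{for all }n.\tag{9}$$

Condition (8) is mild: if the opposite inequality holds for all large $l$, then $D$ is bounded and independent signs satisfy (9).

The sequence will consist of independent signs conditioned to have a small sum on every interval. Constraints of this form define the signed bounded density shifts, studied in [10] for bounds that grow linearly with the length. Our bound is sublinear, and its shape is essential. The proof needs four lemmas.

Take $0<\delta\le1/27$ so small that

$$\Delta=\sum_{n\ge1}2n\exp\left\{-\frac n{36\delta(3+\ln n)}\right\}\le\frac18.$$

Note that $\Delta\to0$ as $\delta\to0$. Let $w_k$ be a non-increasing sequence with $0<w_k\le\delta/k$. Define

$$W_k=2\delta+w_1+\dots+w_k\quad(k\ge0),\qquad\varphi(n)=\min_{k\ge1}\frac{n+k}{\sqrt{W_k}}\quad(n\ge0).$$

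Since $W_k\le\delta(3+\ln k)$ for $k\ge1$, the minimum is attained. Let $\kappa(n)$ be the least minimizing $k$.

**Lemma 1.** *For $n,j\ge1$ and $i\ge0$,*

$$\frac n{\sqrt{W_n}}\le\varphi(n)\le\frac{2n}{\sqrt{W_n}},\qquad\varphi(i+j)-\varphi(i)\ge\frac j{\sqrt{W_{i+j}}}.\tag{10}$$

*Moreover, for $l\ge2$,*

$$\kappa(n)>l/2\ \Rightarrow\ \varphi(n)^2/n\ge1/w_{\lceil l/2\rceil},\tag{11}$$

$$\kappa(i+j+l)\le l/2\ \Rightarrow\ \varphi(i+j+l)-\varphi(i)-\varphi(j)\ge l/(2\sqrt{W_l}).\tag{12}$$

*Proof.* If $k=\kappa(n)\ge2$, comparison with $k-1$ gives

$$\frac{W_{k-1}}{W_k}\le\Big(1-\frac1{n+k}\Big)^2\le1-\frac1{n+k}.$$

So $(n+k)w_k\ge W_k\ge2kw_k$. Therefore $\kappa(n)\le n$ for all $n\ge1$. For $k\ge2$ we also get $\varphi(n)^2/n\ge(n+k)/W_k\ge1/w_k$, which proves (11).

The bounds on $\varphi(n)$ follow from $\kappa(n)\le n$ and from the choice $k=n$. For the two remaining inequalities, bound $\varphi(i)$ and $\varphi(j)$ from above using $k=\kappa(i+j)$ or $k=\kappa(i+j+l)$, respectively. ∎

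In particular $\varphi$ increases, $\varphi(1)\ge3$, and

$$\sum_{n\ge1}2n\exp\{-\varphi(n)^2/(36n)\}\le\Delta.\tag{13}$$

A *word* is a finite sequence of signs $\pm1$. An interval $J$ of a word is *violated* if the sum of its letters exceeds $\varphi(|J|)$ in absolute value. A word is *admissible* if it has no violated interval. It is *$m$-admissible* if it has none of length at most $m$. Alternating words are admissible.

The next lemma adapts the reflection argument for random graph homomorphisms [11], in the form of cluster swapping [12].

**Lemma 2.** *Let $y$ be uniformly distributed on the words of length $n$ in which no interval from a given family is violated. Then for every interval $J\subset[1,n]$ and every $x>0$,*

$$P\Big\{\Big|\sum_{i\in J}y_i\Big|\ge x\Big\}\le2\exp\{-x^2/(2|J|)\}.\tag{14}$$

*Proof.* Let $J=(a,b]$. Encode $y$ by heights $T_0,\dots,T_n$ with $T_a=0$ and $T_i-T_{i-1}=y_i$. The allowed height functions are the integer functions satisfying

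$$T_a=0,\qquad T_i\equiv i-a\pmod2,\qquad|T_i-T_j|\le c_{ij}.$$

Here $c_{ij}=1$ for neighbours, and otherwise $c_{ij}$ is $\varphi(|i-j|)$ or $\infty$.

Fix $k\in[a,b)$ and an integer $z\ge1$. Suppose that $T_k=z$ and $T_{k+1}=z+1$. Join distinct sites $i,j$ by an edge if $|T_i-z|+|T_j-z|>c_{ij}$. Joined sites lie strictly on the same side of the level $z$, for otherwise $|T_i-T_j|>c_{ij}$. So the component of $k+1$ contains neither $a$ nor $k$.

Replace $T$ by $2z-T$ on this component. Parities are kept. A constraint between the component and its complement still holds, by the triangle inequality and the absence of an edge. All other constraints are unaffected. The graph does not change, so the map is injective. Hence

$$P\{T_k=z,\ y_{k+1}=1\}\le P\{T_k=z,\ y_{k+1}=-1\}.$$

By symmetry the reverse inequality holds for $z\le-1$. For $t\ge0$ we obtain $E\,y_{k+1}\sinh(tT_k)\le0$, and therefore $E\cosh(tT_{k+1})\le\cosh t\cdot E\cosh(tT_k)$. Thus $E\cosh(tT_b)\le e^{t^2|J|/2}$, and Markov's inequality gives (14). ∎

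For a nonempty admissible word $u$, let $U_i$ be the sum of its last $i$ letters. Let $R(u)$ be the largest $i$ with $|U_i|>\varphi(i)/3$, or $0$ if there is none. If $R\ge R(u)$, then for all $i$ and all $j\ge1$

$$\varphi(i+j)-|U_i|\ge\frac{2j}{3\sqrt{W_{R+j}}}.\tag{15}$$

For $i\le R$ this follows from admissibility and (10). For $i>R$ the left side is at least $\frac23\varphi(j)$, and (10) applies again.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ with the following property. Let $u$ be a nonempty admissible word and $R\ge R(u)$. Let $\hat u$ be the alternating word of length*

$$s_R=2\lceil C_0(1+W_R)^2\rceil$$

*whose first letter is opposite to the last letter of $u$. Then $u\hat u$ is admissible. If a random word $y$ satisfies (14), then with probability at least $3/4$ no interval of $u\hat uy$ that meets $u\hat u$ is violated.*

*Proof.* An interval that starts in $u$ and ends in $\hat u$ has the same sum as a shorter, possibly empty, interval of $u$. Sums inside $\hat u$ are at most $1$ in absolute value. So $u\hat u$ is admissible.

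Let $Y_k=y_1+\dots+y_k$. No interval starting in $\hat u$ is violated if $|Y_k|\le\varphi(k)/3$ for all $k$. By (13) and (14), this condition fails with probability at most $1/8$.

The sum of $\hat u$ is zero. By (15), an interval from $u$ to $y_k$ can be violated only if $|Y_k|>2j/(3\sqrt{W_{R+j}})$, where $j=s_R+k$. For such $j$ we have $W_{R+j}\le W_R+1+\ln j\le2\sqrt j$. By (14), the total probability of these events is at most $\sum_{j>s_R}2e^{-\sqrt j/9}$. This is at most $1/8$ if $C_0$ is large. ∎

**Lemma 4.** *There is an absolute constant $l_*$ such that the following holds for $l\ge l_*$. Let $uzv$ be uniformly distributed on the admissible words in which $z$ has length $l$ and $u,v$ have any prescribed positive lengths. Let $\rho(u,v)$ be the density of the law of $(u,v)$ with respect to the product $\mu$ of its marginals. Put $q_0=1/w_{\lceil l/2\rceil}$. Then*

$$\|\rho-1\|_{L^q(\mu)}\le e^{-2\ln^2l}+e^{-q_0/(36q)},\qquad1\le q\le q_0.\tag{16}$$

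*Proof.* In this proof $C,c$ denote positive absolute constants, and $l$ exceeds an absolute constant. Put

$$m=\lceil\ln^5l\rceil,\qquad\theta=\exp\{-\ln^3l\}.$$

We have $q_0\ge l$, and $w_k\le\min(1/q_0,1/k)$ for $k>l$. Hence

$$W_R\le C\ln(l+R/q_0)\quad\text{for all }R\ge0.\tag{17}$$

Define $V_j$ and $R(v)$ as for $u$, but from the first letters of $v$.

Under an auxiliary law $P_0$, let $u,z,v$ be independent, with $u,v$ uniform admissible words and $z$ a uniform $m$-admissible word. Lemma 2 applies under $P_0$ to $z$, $uz$, $zv$ and $uzv$. Let $z'$ and $z''$ be the first and the last $m$ letters of $z$. Define

$$t(u,v)=P_0\{uzv\text{ is admissible}\mid u,v\},$$

$$g(u,v)=P_0\{uz'\text{ and }z''v\text{ are admissible}\mid u,v\}\ \ge\ t(u,v).$$

Let $t_-(u)$, $t_+(v)$ and $\bar t$ be the $P_0$-averages of $t$ over $v$, over $u$ and over both. Use the same notation for $g$. Then

$$\rho=\frac{t\,\bar t}{t_-t_+}.$$

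*Step 1: $g$ is almost a product.* For admissible words $a,b$ of length $m$, let $M_n(a,b)$ count the words $y$ of length $n$ for which $ayb$ is $m$-admissible. These matrices satisfy $M_{n+m+n'}=M_nM_{n'}$.

Let $n\ge2m$, and let $N$ be the number of $m$-admissible words of length $n$. Clearly $M_n(a,b)\le N$. For a lower bound put $s=s_m$, so that $s\le C\ln^2m\le m/2$. Attach to $a$ and, in mirror image, to $b$ the alternating words of Lemma 3. Between them place a uniform $m$-admissible word of length $n-2s\ge m$. The result is $m$-admissible with probability at least $1/2$, and there are at least $4^{-s}N$ middle words. Thus

$$\tau N\le M_n(a,b)\le N,\qquad\tau=l^{-1/4}.$$

The matrix $M=M_{l-2m}$ is a product of $k=\lfloor(l-m)/(3m)\rfloor$ such matrices. Fix rows $a,a'$, and for a partial product $A$ consider the ratios $A(a,\cdot)/A(a',\cdot)$. For the first factor they lie in $[\tau,1/\tau]$. Multiplication by the next factor $A'$ replaces them by their averages with weights

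$$\frac{A(a',x)A'(x,b)}{(AA')(a',b)}\ge\tau\frac{A(a',x)}{\sum_{x'}A(a',x')}.$$

The right side does not depend on $b$, so the oscillation of the ratios is multiplied by at most $1-\tau$. Since $\tau^{-2}(1-\tau)^{k-1}\le\theta$, we get

$$M(a,b)M(a',b')\le(1+\theta)M(a,b')M(a',b).$$

Up to a constant factor, $g(u,v)$ is the sum of $M(a,b)$ over all $a,b$ such that $ua$ and $bv$ are admissible. So $g(u,v)g(u',v')\le(1+\theta)g(u,v')g(u',v)$, and the same holds with $v,v'$ exchanged. Averaging over $u',v'$ gives

$$|g\bar g-g_-g_+|\le\theta.\tag{18}$$

*Step 2: the averages.* By (13) and (14), applied to the intervals crossing the two junctions, $\bar g\ge1-2\Delta\ge3/4$. If $uz'$ and $z''v$ are admissible, then any violated interval meets $z$ and is longer than $m$. Hence

$$0\le\bar g-\bar t\le\sum_{k>m}2(l+k)e^{-k/(2W_k)}\le\theta,\qquad\bar t\ge1/2.\tag{19}$$

Call $u$ *regular* if $R(u)\le q_0l$, and likewise for $v$. Fix a regular $u$. By (14), (15) and (17), the probability of violating an interval that starts in $u$ and contains more than $m$ letters of $zv$ is at most

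$$\sum_{k>m}2\exp\{-ck/\ln(l+k)\}\le\theta.\tag{20}$$

The intervals that start in $z$ and are longer than $m$ contribute at most $\theta$, as in (19). Together with the mirror argument, this shows that for regular $u$ and $v$

$$0\le g_-(u)-t_-(u)\le2\theta,\qquad0\le g_+(v)-t_+(v)\le2\theta.\tag{21}$$

Now let $u$ be any admissible word and $s=s_{R(u)}$. Let $n$ be the length of $zv$, and $N_n$ the number of admissible words of length $n$. By Lemma 3, $u$ has at least $\frac34N_{n-s}\ge\frac34\,2^{-s}N_n$ admissible continuations of length $n$ when $n>s$. When $n\le s$, the last bound is supplied by the alternating continuation alone. Since $P_0\{zv\text{ is admissible}\}\ge\bar t\ge1/2$, it follows from (17) that

$$t_-(u)\ge2^{-s-2}\ge\exp\{-C\ln^2(l+R(u)/q_0)\}.\tag{22}$$

The same bound holds for $t_+(v)$ with $R(v)$.

*Step 3: intervals that span the gap.* Call $u$ *good* if $|U_i|\le\varphi(n)/3$ whenever $i\le n$ and $\kappa(n)>l/2$. Define good $v$ likewise. Apply Lemma 2 to the uniform admissible word $uzv$. By (11) and (13),

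$$\mu\{u\text{ or }v\text{ is not good}\}\le2\sum_{n:\ \kappa(n)>l/2}2ne^{-\varphi(n)^2/(18n)}\le e^{-q_0/36}.\tag{23}$$

Let $u,v$ be good, $i,j\ge1$ and $n=i+j+l$. Then

$$\varphi(n)-|U_i|-|V_j|\ge l/(3\sqrt{W_l}).$$

If $\kappa(n)\le l/2$, this follows from (12) and admissibility. Otherwise the left side is at least $\varphi(n)/3\ge\varphi(l)/3$. So an interval from $u$ to $v$ can be violated only if the sum of $z$ exceeds $l/(3\sqrt{W_l})$ in absolute value. This has $P_0$-probability at most $2e^{-l/(18W_l)}\le\theta$.

Three other kinds of intervals contribute to $g-t$: those inside $z$, those from $u$ into $z$, and those from $z$ into $v$. For regular $u,v$, each kind contributes at most $\theta$ by the estimates in (19) and (20), now applied to $z$ alone. Therefore

$$0\le g-t\le4\theta\quad\text{if }u,v\text{ are regular and good}.\tag{24}$$

*Step 4: conclusion.* Write

$$t\bar t-t_-t_+=(g\bar g-g_-g_+)+(g_-g_+-t_-t_+)-g(\bar g-\bar t)-(g-t)\bar t.$$

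For regular pairs this is at most $5\theta$, by (18) and (21). For pairs that are also good it is at least $-6\theta$, by (18), (19) and (24). Moreover $t_-t_+\ge e^{-C\ln^2l}$ for regular pairs, by (22).

Put $\theta'=6\theta e^{C\ln^2l}\le1$. Then $|\rho-1|\le1$ on all regular pairs, and $|\rho-1|\le\theta'$ on regular good pairs. By (23), the regular pairs contribute at most $\theta'+e^{-q_0/(36q)}$ to the norm in (16).

For the remaining pairs let $R=\max(R(u),R(v))$ and $x=R/q_0>l$. By (22), $|\rho-1|\le1/(t_-t_+)\le e^{C\ln^2x}$. By (10), (14) and (17), a given value of $R$ has $\mu$-probability at most $4e^{-R/(18W_R)}\le4e^{-cq_0x/\ln x}$. So the integral of $|\rho-1|^{q_0}$ over these pairs is at most

$$\sum_{R>q_0l}4e^{q_0(C\ln^2x-cx/\ln x)}\le\sum_{R>q_0l}4e^{-2q_0\sqrt x}\le e^{-q_0\sqrt l}\sum_{R>l}4e^{-\sqrt R}\le e^{-q_0\sqrt l}.$$

As $q\le q_0$, they contribute at most $e^{-\sqrt l}$ to the norm. Finally, $\theta'+e^{-\sqrt l}\le e^{-2\ln^2l}$. ∎

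*Proof of Theorem 4.* If $D$ is bounded, take independent signs. Otherwise $\omega(l)>0$ for all $l$. Put

$$w_k=c_0\,\omega(2k+1+l_0),$$

where $0<c_0\le1/72$ is so small that $w_k\le\delta/k$. By the monotonicity of $\omega$,

$$w_{\lfloor l/2\rfloor}\le c_0\,\omega(l)\ \text{ for large }l,\qquad W_n\ge c_1D(n)\ \text{ for some }c_1>0.\tag{25}$$

The number $\delta$ is an absolute constant that will be fixed in Step 3.

*Step 1: the stationary law.* Let $P_{[a,b]}$ be the uniform law on admissible words indexed by $[a,b]$. For $b'>b$, the law $P_{[a,b']}$ is the product $P'=P_{[a,b]}\otimes P_{(b,b']}$ conditioned on the event $G$ that no interval crossing the junction is violated. Let $G_l$ be the corresponding event for intervals of length at most $l$.

By (13) and (14), $P'(G)\ge7/8$, and $P'(G_l\setminus G)\to0$ as $l\to\infty$, uniformly in $a,b,b'$. If an event $A$ depends only on the sites in $[a,b-2l]$, then Lemma 4 with $q=1$ gives

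$$|P'(A\cap G_l)-P'(A)P'(G_l)|\le e^{-2\ln^2l}+e^{-l/36}.$$

So $P_{[a,b']}(A)-P_{[a,b]}(A)$ is uniformly small for large $l$. The same argument applies to the left endpoint. Hence $P_{[a,b]}$ converges on cylinder events as $a\to-\infty$ and $b\to\infty$ independently.

Let $\{\xi_i\}$ have the limit law. It is stationary and invariant under the change of all signs. Almost surely no interval is violated, so (10) and (25) give (9).

*Step 2: hypothesis (H-2).* Apply Lemma 4 with a gap of $l-1$ sites, use Hölder's inequality, and pass to the limit. For $l$-separated cylinder functions, $1<q\le1/w_{\lfloor l/2\rfloor}$ and $q'=q/(q-1)$, we get

$$|\operatorname{cov}(\eta_1,\eta_2)|\le\left(\frac12e^{-\ln^2l}+\exp\left\{-\frac1{36qw_{\lfloor l/2\rfloor}}\right\}\right)\|\eta_1\|_{q'}\|\eta_2\|_{q'}\tag{26}$$

once $l$ exceeds an absolute constant. In particular $E|\eta_1\eta_2|\le3\|\eta_1\|_{q'}\|\eta_2\|_{q'}$. So (26) extends by density to all $l$-separated variables in $L^{q'}$.

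Take $q'=\beta(l)$, with $l$ so large that $\beta(l)\le2$ and (8) holds. By (25), $qw_{\lfloor l/2\rfloor}\le1/(36\ln(e/\gamma(l)))$. The factor in (26) is then at most $\gamma(l)/2+\gamma(l)/e\le\gamma(l)$. This proves (H-2), and hence ergodicity.

We may also take $q=1+\sqrt l$, because $w_{\lfloor l/2\rfloor}\le1/l$. For $l$ greater than an absolute constant $l_2$, this gives

$$|\operatorname{cov}(\eta_1,\eta_2)|\le l^{-2}\|\eta_1\|_{a(l)}\|\eta_2\|_{a(l)},\qquad a(l)=1+l^{-1/2}.\tag{27}$$

*Step 3: the variance.* In a finite volume, drop the constraints on all intervals containing the site $0$. The letter at $0$ becomes a fair sign independent of the rest. By (13) and (14), some dropped interval is violated with probability at most $\Delta$. Restoring the constraints and passing to the limit, we find $|E\xi_0\xi_j|\le2\Delta$ for $j\ne0$.

By (27), also $|E\xi_0\xi_j|\le j^{-2}$ for $j>l_2$, where $l_2$ does not depend on $\delta$. So we can fix an absolute $\delta$ for which $1+2\sum_{j\ge1}E\xi_0\xi_j\ge1/2$.

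*Step 4: hypothesis (H-1).* Let $l>l_2$ and $a=a(l)$. Apply (27) to centered variables, and then use the Cauchy–Schwarz inequality and Theorem 2. For nonnegative $l$-separated variables,

$$E\eta_1\eta_2\le E\eta_1E\eta_2+(a-1)\|\eta_1-E\eta_1\|_a\|\eta_2-E\eta_2\|_a\le\|\eta_1\|_a\|\eta_2\|_a.\tag{28}$$

To pass to many factors, we use the duality between such inequalities and entropy [13]. We combine it with a bisection that averages over the place of the cut, in the spirit of [14].

For a probability $\nu\ll P$ and a finite set $J$, let $\mathcal E(J)$ be the relative entropy of $\nu$ with respect to $P$ on $\sigma(\xi_i,\ i\in J)$. It increases with $J$. For nonnegative $\eta$ measurable with respect to this $\sigma$-algebra,

$$E_\nu\ln\eta\le\mathcal E(J)+\ln E\eta.\tag{29}$$

Let $J_1$ lie to the left of $J_2$ at distance at least $l$, and let $\rho_1,\rho_2$ be the densities of $\nu$ on the two corresponding $\sigma$-algebras. By (28), $E(\rho_1\rho_2)^{1/a}\le1$. So (29) gives

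$$\mathcal E(J_1)+\mathcal E(J_2)\le a(l)\,\mathcal E(J_1\cup J_2).\tag{30}$$

Let $A(p,l)\ge1$ be the least constant such that

$$\sum_{j=1}^p\mathcal E(J_j)\le A(p,l)\,\mathcal E(J_1\cup\dots\cup J_p)$$

for all $\nu$ and all systems of $p$ finite intervals at mutual distance at least $l$. By (30), $A(p,l)\le a(l)^p$.

For $p\ge100$ put $k=\lfloor\sqrt p/2\rfloor$, and divide the $k^2$ central intervals into $k$ groups of $k$ consecutive ones. One group carries at most the fraction $1/k$ of $\sum_j\mathcal E(J_j)$. Delete it. There remain two systems, each of at most $3p/4$ intervals, at distance at least $kl$. By (30),

$$A(p,l)\le\frac{a(kl)}{1-1/k}\max_{p'\le3p/4}A(p',l)\le e^{Cp^{-1/4}}\max_{p'\le3p/4}A(p',l)$$

with an absolute $C$. Fix $p_0\ge100$, and iterate until the number of intervals falls below $p_0$. The exponents are dominated by a geometric series, so

$$\alpha(l):=\sup_pA(p,l)\le a(l)^{p_0}\exp\{C'p_0^{-1/4}\}.$$

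The function $\alpha$ is finite and non-increasing. Letting $l\to\infty$ and then $p_0\to\infty$ shows that $\alpha(l)\to1$.

Now let $\eta_j$ be positive functions of the letters in $J_j$, and take $d\nu=\eta_1\cdots\eta_p\,dP/E(\eta_1\cdots\eta_p)$. By (29), applied to $\eta_j^{\alpha(l)}$,

$$\ln E\prod_j\eta_j=\sum_jE_\nu\ln\eta_j-\mathcal E\Big(\bigcup_jJ_j\Big)\le\sum_j\Big(E_\nu\ln\eta_j-\frac{\mathcal E(J_j)}{\alpha(l)}\Big)\le\sum_j\ln\|\eta_j\|_{\alpha(l)}.$$

Approximation in $L^{\alpha(l)}$ and Fatou's lemma give (H-1) for arbitrary $l$-separated variables. ∎

We now return to the problems (1) and (2).

**Definition 3.** The problem (1) is *smooth* if, in addition to the assumptions made at the beginning:

- $X\subset R^d$, and $X$ contains a ball centered at $x^*$;
- on this ball $f(\cdot,y)$ has continuous derivatives of orders 1, 2 and 3, bounded uniformly in $y$;
- the Hessian $H$ of $Ef$ at $x^*$ is positive definite.

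For a smooth problem with hypermixing observations, let $\sigma_0^2$ be the asymptotic variance of $f(x^*,\xi_i)$. Let $\sigma_1^2$ be the largest eigenvalue of the asymptotic covariance matrix of $H^{-1}\nabla f(x^*,\xi_i)$. Both exist by Theorem 3 and polarization.

**Theorem 5.** *Let $\{\xi_i\}$ be hypermixing, let the problem (1) be smooth, and let $\varepsilon_n$ be a scale with $\varepsilon_n^2D(n)\to0$. Then for all $r>0$*

$$\lim_{n\to\infty}\frac1{n\varepsilon_n^2}\ln P\{|\min F_n-\min Ef|\ge r\varepsilon_n\}=-\frac{r^2}{2\sigma_0^2},\tag{31}$$

$$\lim_{n\to\infty}\frac1{n\varepsilon_n^2}\ln P\{\|x_n-x^*\|\ge r\varepsilon_n\}=-\frac{r^2}{2\sigma_1^2}.\tag{32}$$

*Proof.* The quantities $F_n(x^*)-Ef(x^*)$ and $Z_n=H^{-1}\nabla F_n(x^*)$ are means of bounded centered functions of the $\xi_i$. By Theorems 3 and 1, they satisfy the analogues of (31) and (32), respectively.

Fix $\eta\in(0,1/2)$. By (5), the equicontinuity of $K$ and the compactness of $X$, the probability $P\{\|F_n-Ef\|>\varepsilon\}$ decays exponentially in $n$ for each fixed $\varepsilon>0$. Since $x^*$ is unique, so does the probability that $x_n$ lies outside a fixed ball around $x^*$.

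Apply (5) also to the entries of $\nabla^2F_n(x^*)$, and use the bound on the third derivatives. We find that, outside an event of probability at most $Ce^{-cn}$, the point $x_n$ lies inside a ball around $x^*$ on which $\|H^{-1}\nabla^2F_n-\mathrm{Id}\|\le\eta$. Then $\nabla F_n(x_n)=0$, and Taylor's formula gives

$$(1-\eta)\|x_n-x^*\|\le\|Z_n\|\le(1+\eta)\|x_n-x^*\|,\qquad0\le F_n(x^*)-\min F_n\le C\|Z_n\|^2.$$

By (5), $P\{C\|Z_n\|^2\ge\eta\varepsilon_n\}\le C'e^{-c'n\varepsilon_n}$. Since $\varepsilon_n\to0$, both exceptional probabilities are negligible at the speed $n\varepsilon_n^2$. Letting $n\to\infty$ and then $\eta\to0$ proves (31) and (32). ∎

Say that a scale is *Gaussian* for a class of sequences if (31) and (32) hold for all $r>0$, all sequences of the class and all smooth problems.

**Theorem 6.** *Let $\varepsilon_n$ be a scale.*

*(a) It is Gaussian for the hypermixing sequences with prescribed $\beta$ and $\gamma$, where $\gamma$ satisfies (8), if and only if $\varepsilon_n^2D(n)\to0$.*

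*(b) It is Gaussian for the hypermixing sequences with prescribed $\beta$ if and only if $\varepsilon_n^2B(n)$ is bounded.*

*(c) It is Gaussian for all hypermixing sequences if and only if $\varepsilon_n=O(1/\sqrt{\ln n})$.*

*In each case, if the condition fails, there are a two-valued sequence of the class, a smooth problem with $\sigma_0^2=\sigma_1^2\ge1/2$ and a number $r>0$ such that both probabilities in (31) and (32) are zero for infinitely many $n$.*

*Proof.* Sufficiency follows from Theorem 5 and (4).

For necessity, take a sequence from Theorem 4 and let

$$X=[-1,1],\qquad f(x,y)=\tfrac12x^2-xy+y.$$

This problem is smooth, with $x^*=0$, $\min Ef=0$ and $\sigma_0^2=\sigma_1^2\ge1/2$. We have $x_n=(\xi_1+\dots+\xi_n)/n$ and $\min F_n=x_n-x_n^2/2$. By (9), both deviations are almost surely at most $2C/\sqrt{D(n)}$.

In case (a), suppose that $\varepsilon_n^2D(n)$ stays away from zero along a subsequence. For large $r$, both probabilities vanish along that subsequence.

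In case (b), suppose that $\varepsilon_n^2B(n)\to\infty$ along an infinite set $\mathcal N$. Define

$$M(l)=\inf\{\varepsilon_n^2B(n):n\in\mathcal N,\ n\ge l\},\qquad\gamma(l)=\min\{1,\max(1/l,1/M(l))\}.$$

This $\gamma$ is non-increasing, tends to zero and satisfies (8). For large $n\in\mathcal N$,

$$\varepsilon_n^2D(n)\ge\frac{\varepsilon_n^2B(n)}{\ln(e/\gamma(n))}\ge\frac{\varepsilon_n^2B(n)}{1+\ln(\varepsilon_n^2B(n))}\to\infty,$$

so case (a) applies. Case (c) follows from (b) with $\beta(l)=1+1/l$. ∎

For deviations of fixed size, as in [1], the dividing line is the convergence of $\sum\omega(l)$.

**Corollary.** *(i) Let $\{\xi_i\}$ be hypermixing with $\sum\omega(l)<\infty$, and let the problem (1) be smooth with $\sigma_0>0$. Then the upper and lower limits in $n$ of $n^{-1}\ln P\{|\min F_n-\min Ef|\ge\varepsilon\}$ are both $-(1+o(1))\varepsilon^2/(2\sigma_0^2)$ as $\varepsilon\to0$. If $\sigma_1>0$, the same holds for $\|x_n-x^*\|$ with $\sigma_1$.*

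*(ii) Let $\sum\omega(l)=\infty$ and let (8) hold. Then, for the sequence of Theorem 4 and every problem (1) with $Y=\{-1,1\}$, we have $\Lambda\equiv0$ and $I(z)=+\infty$ for $z\ne0$. For each $\varepsilon>0$, the probability in (3) is zero for all large $n$.*

*Proof.* (i) Otherwise there are numbers $\varepsilon^{(j)}\to0$ and increasing $n_j$, with $n_j(\varepsilon^{(j)})^2\to\infty$, along which the normalized logarithms stay away from the asserted value. Put $\varepsilon_n=\varepsilon^{(j)}$ for $n=n_j$, and $\varepsilon_n=n^{-1/4}$ for other $n$. Since $D$ is bounded, this scale contradicts Theorem 5.

(ii) We have

$$F_n-Ef=\frac{f(\cdot,1)-f(\cdot,-1)}2\cdot\frac{\xi_1+\dots+\xi_n}n.$$

By (9), the norm of this function is almost surely bounded by a nonrandom sequence tending to zero. All the assertions follow. ∎
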